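\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spt}{\operatorname{spt}}
\renewcommand{\d}{\mathrm d}

\begin{document}

\title[Barron functions: Decay and dimension]{Sharp exponents for the decay, dimension and global approximation of Barron functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Infinitely wide two-layer ReLU networks on $\R^d$, $d\geq2$, can decay at infinity, while finite ones cannot. We determine how far from finite a network must be in order to decay like $|x|^{-s}$. The directions of its neurons must fill a set of Hausdorff dimension at least $\alpha=\min\{\max\{s,2s-1\},d-1\}$, and its uniform distance from networks with $m$ neurons cannot decrease with a better exponent than $\min\{1,\frac12+\frac1{2\alpha}\}$. For every $s>0$, we construct a positive Barron function which attains both exponents.

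We also find the optimal direct approximation theorem on the whole space. If $d\geq3$, every bounded Barron function is approximated uniformly on $\R^d$ at the rate $m^{-d/(2d-2)}$, with no assumption of smoothness or decay. In the plane this statement is false, and a logarithmic factor is necessary.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\sigma(t)=\max\{t,0\}$ and $d\geq 2$. A two-layer network with $m$ neurons and its infinitely wide counterpart, a {\em Barron function}, have the form
\begin{equation}\label{eq barron}
g(x)=\sum_{i=1}^m a_i\,\sigma(w_i\cdot x+b_i)\qquad\text{and}\qquad f(x)=\int_{\R^d\times\R}\sigma(w\cdot x+b)\,\mu(\d w\otimes\d b)
\end{equation}
respectively. We write $\F_m$ for the class of all such $g$. The norm $\|f\|_\B$ of Barron space $\B=\B(\R^d)$ is the infimum of $\int(|w|+|b|)\,\d|\mu|$ over the signed measures $\mu$ which represent $f$ on all of $\R^d$.

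E and Wojtowytsch \cite[Sections 5.1 and 5.2]{EW} made two observations about these functions at infinity. First, the limit $f_\infty(x)=\lim_{r\to\infty}f(rx)/r$ exists and $f-f_\infty$ is bounded. Second, a non-zero Barron function may decay at any polynomial rate, although no non-zero finite network decays at all. They asked whether there are compactly supported examples, or non-negative ones which decay faster than $|x|^{-1}$. Both exist, by the Radon transform approach of \cite{OWSS}; see \cite{Woj} and Remark \ref{remark bump}.

These examples are averages of ridge functions over {\em all} directions. This leaves open how much of the sphere is needed for a given rate of decay, and how closely finite networks can imitate it. We measure the former by the {\em directional dimension}
\[
\dim(f)=\inf\Big\{\dim_H\Omega\;\Big|\;\Omega\subseteq S^{d-1}\text{ Borel, \eqref{eq barron} holds with } w\in[0,\infty)\cdot\Omega\ \ |\mu|\text{-a.e.}\Big\}
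\]
and the latter by the global error
\[
e_m(f)=\inf_{g\in\F_m}\|f-g\|_{L^\infty(\R^d)}.
\]

On a ball, uniform approximation of Barron functions is well understood. The Monte-Carlo rate $m^{-1/2}$ improves to $m^{-1/2-3/(2d)}$, and the exponent is sharp \cite{Mat96,Bach,Sie}. On the whole space, van Nuland \cite{vN} proved that $e_m(f)\to0$ for every continuous $f$ which vanishes at infinity. Rates in weighted spaces are given in \cite{AD,NS}. For bounded Barron functions, the best unweighted rate which we can extract from the literature is $m^{-1/2-1/(2d)}$. It follows by writing $f$ as a superposition of indicator functions of half-spaces and applying the discrepancy bound of \cite{Mat95} as in \cite{MSX}.

We give sharp answers to both questions. Set
\begin{equation}\label{eq exponents}
\alpha(s)=\min\big\{\max\{s,2s-1\},\,d-1\big\},\qquad \kappa(s)=\min\Big\{1,\ \frac12+\frac1{2\alpha(s)}\Big\}.
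\end{equation}
Among the non-zero Barron functions with $f(x)=O(|x|^{-s})$, the smallest directional dimension is $\alpha(s)$ and the best approximation exponent is $\kappa(s)$:

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
{\bf Decay} & {\bf Smallest dimension} & {\bf Best rate, up to logarithms}\\\hline
$0<s\leq1$ & $s$ & $m^{-1}$\\
$1\leq s\leq d/2$ & $2s-1$ & $m^{-s/(2s-1)}$\\
$s\geq d/2$ & $d-1$ & $m^{-d/(2d-2)}$
\end{tabular}
\end{center}

\noindent Thus faster decay forces slower approximation. The lower bounds are Theorems \ref{theorem dimension} and \ref{theorem lower}, and the second of them allows arbitrary weights and activation functions. Theorem \ref{theorem example} shows that both exponents are attained by a positive function which is comparable to $(1+|x|)^{-s}$. In particular, if $d\geq3$, a positive Barron function can decay faster than $|x|^{-1}$ while using only a null set of directions.

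We then show that the last rate in the table is the worst case among {\em all} bounded Barron functions if $d\geq3$ (Theorem \ref{theorem direct}). Here the parameter measure may be singular and spread over arbitrarily many scales. This is a real difficulty: in the plane, such measures make the rate $m^{-1}$ fail by at least a factor $\log m$ (Theorem \ref{theorem plane}). We do not determine the exact power of the logarithm in the plane or in Theorem \ref{theorem example}, and we do not track how constants depend on $d$.

Several ideas are borrowed. The bound $2s-1$ is a conical form of the classical principle that a function which decays like $|x|^{-s}$, $s\leq d/2$, has a spectrum of dimension at least $2s$, see \cite{Sal,ER}. Random measures have been used to show sharpness in such problems since the work of Salem, and our control of all projections at once follows the martingale approach of Shmerkin and Suomala \cite{SS}. Thinning a measure by repeated partial colouring is the method of Matou\v sek \cite{Mat95,Mat96}, and we treat unequal weights as Siegel \cite{Sie} does. The step which replaces $d$ by $d-1$ is the combination of Chazelle's cuttings \cite{Cha} with the width estimate in Lemma \ref{lemma width}. The planar lower bound uses the Riesz product of Hal\'asz \cite{Hal}.

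Section \ref{section bounded} records a representation of bounded Barron functions. The lower bounds are proved in Section \ref{section lower} and the matching examples are built in Section \ref{section examples}. Section \ref{section direct} treats the class of all bounded Barron functions.

\subsection{Notation}
Norms of vectors are Euclidean, $\dim_H$ is Hausdorff dimension, and $\hat f$ is the Fourier transform. A cap of radius $\rho$ is the intersection of $S^{d-1}$ with a ball of radius $\rho$ centred on $S^{d-1}$. Constants $c,C>0$ may change from line to line. In Sections \ref{section lower} and \ref{section examples} they may depend on $d$, $s$ and the functions fixed there. In Section \ref{section direct} they depend only on $d$. In statements about $e_m$ we assume that $m\geq2$.

\section{Bounded Barron functions}\label{section bounded}

Denote the ramp function by $\phi(t)=\sigma(t)-\sigma(t-1)$. The decomposition of \cite[Section 5.1]{EW} can be made explicit.

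\begin{lemma}\label{lemma ramp}
For every $f\in\B$ there is a signed measure $\nu$ on $\R^d$ such that
\[
f(x)=f_\infty(x)+f(0)+\int\phi(u\cdot x)\,\nu(\d u),\qquad \int(1+|u|)\,|\nu|(\d u)\leq2\,\|f\|_\B.
\]
In particular, $f$ is bounded if and only if $f_\infty=0$.
\end{lemma}

\begin{proof}
For $b\neq0$ and $u=-w/b$ we have $\sigma(w\cdot x+b)=\sigma(w\cdot x)+\sigma(b)-|b|\,\phi(u\cdot x)$. For $b=0$ the identity holds without the last term. Integrate against a nearly optimal $\mu$ and let $\nu$ be the push-forward of $-|b|\cdot\mu$ along $(w,b)\mapsto -w/b$.
\end{proof}

\begin{remark}\label{remark bump}
Every $f\in C_c^\infty(\R^d)$ lies in $\B$. Indeed, Fourier inversion in polar coordinates gives $f(x)=\int_{S^{d-1}}H_\omega(\omega\cdot x)\,\d\omega$ with $\hat H_\omega(\tau)=c_d|\tau|^{d-1}\hat f(\tau\omega)$. Three integrations by parts show that $|H_\omega''(t)|\leq C(1+|t|)^{-3}$. Hence $H_\omega(t)=\int\sigma(t-b)H_\omega''(b)\,\d b$ has uniformly bounded Barron norm.
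\end{remark}

\section{Lower bounds for decaying functions}\label{section lower}

Throughout this section, $f\not\equiv0$ is continuous and
\begin{equation}\label{eq decay}
|f(x)|\leq C\,(1+|x|)^{-s}\qquad\text{for some }s>0.
\end{equation}
Since $f$ is not a polynomial, we can fix a complex-valued $\psi$ with $\hat\psi\in C_c^\infty(\R^d\setminus\{0\})$ and $\int f\psi=1$.

\subsection{Angular cut-off functions}
We extend functions $\chi\in C^\infty(S^{d-1})$ to be homogeneous of degree zero and define $\psi_\chi$ by $\hat\psi_\chi=\chi\,\hat\psi$.

\begin{lemma}\label{lemma cutoff}
Assume that $\chi$ is supported in $n$ caps of radius $\rho\leq1/2$ and that $|D^l\chi|\leq L\rho^{-l}$ on $S^{d-1}$ for $0\leq l\leq d+1$. Then for $0\leq t<d/2$
\begin{align}
\int|\psi_\chi|^2\,(1+\rho|x|)^{2d+2}\,\d x&\leq C\,n\rho^{d-1},\label{eq L2}\\
\int|\psi_\chi|\,|x|^{-t}\,\d x&\leq C\,\rho^t\min\big\{n,\sqrt{n/\rho}\big\},\label{eq L1}
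\end{align}
where $C$ depends only on $d,L,t$ and $\psi$.
\end{lemma}

\begin{proof}
The support of $\chi\hat\psi$ has measure at most $Cn\rho^{d-1}$, so \eqref{eq L2} follows from Plancherel's identity. Since $\int|x|^{-2t}(1+\rho|x|)^{-2d-2}\,\d x=C\rho^{2t-d}$, the Cauchy-Schwarz inequality gives the bound $C\rho^t\sqrt{n/\rho}$ in \eqref{eq L1}.

For the bound $C\rho^tn$, a partition of unity on scale $\rho$ splits $\chi$ into at most $Cn$ functions with comparable derivative bounds, each supported in one cap of radius $\rho$. So assume that $\chi$ is supported in the cap around $(1,0,\dots,0)$ and write $\xi=(\xi_1,\xi')$, $x=(x_1,x')$. The function $(\xi_1,\eta)\mapsto(\chi\hat\psi)(\xi_1,\rho\eta)$ is supported in $\{c\leq\xi_1\leq C,\ |\eta|\leq C\}$, where it equals $\chi(1,\rho\eta/\xi_1)\,\hat\psi(\xi_1,\rho\eta)$. It is therefore bounded in $C^{d+1}$ independently of $\rho$, and
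\[
|\psi_\chi(x)|\leq C\rho^{d-1}\big(1+|x_1|+\rho|x'|\big)^{-d-1}.
\]
As $t<d-1$, the integral of the right hand side against $|x'|^{-t}$ is $C\rho^t$.
\end{proof}

For a set $A\subseteq S^{d-1}$ of $n$ points and $\rho\leq1/6$, we mollify the indicator function of the $2\rho$-neighbourhood of $A\cup-A$ on scale $\rho$. This yields an even function $\chi_{A,\rho}$ with values in $[0,1]$ which equals $1$ within distance $\rho$ of $A\cup-A$, is supported in $2n$ caps of radius $3\rho$, and satisfies $|D^l\chi_{A,\rho}|\leq C_l\,\rho^{-l}$.

\subsection{The set of directions}

\begin{theorem}\label{theorem dimension}
If $f\in\B\setminus\{0\}$ satisfies \eqref{eq decay}, then $\dim(f)\geq\alpha(s)$.
\end{theorem}

\begin{proof}
The function $\alpha$ is continuous and constant for $s\geq d/2$, so we may assume that $s<d/2$. Suppose that $\mu$ represents $f$ with directions in $\Omega$, where $\dim_H\Omega<\alpha'<\alpha:=\alpha(s)$.

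{\bf Step 1.} Set $\Psi(w,b)=\int\sigma(w\cdot x+b)\,\psi(x)\,\d x$. Then $|\Psi|\leq C(|w|+|b|)$ and $\Psi(0,b)=0$. If $\chi$ is even and $w\neq0$, the Fourier transforms of $\psi_\chi$ and $\chi(w)\psi$ agree on the line $\R w$. The two functions therefore have the same integral over every hyperplane orthogonal to $w$, and Fubini's theorem yields
\begin{equation}\label{eq multiplier}
\int f\,\psi_\chi\,\d x=\int_{\{w\neq0\}}\chi(w)\,\Psi(w,b)\,\d\mu.
\end{equation}

{\bf Step 2.} Let $k_0\geq3$. We can cover $\Omega$ by caps of radii $2^{-k}$, $k\geq k_0$, such that the set $A_k$ of centres of the caps of radius $2^{-k}$ has $n_k\leq2^{k\alpha'}$ elements. Put
\[
\chi_k=\chi_{A_k,2^{-k}}\prod_{k_0\leq j<k}\big(1-\chi_{A_j,2^{-j}}\big).
\]
All factors take values in $[0,1]$, so the Leibniz rule gives $|D^l\chi_k|\leq C_l(\sum_{j\leq k}2^j)^l\leq C_l'\,2^{kl}$. The partial sums $\sum_{k\leq K}\chi_k=1-\prod_{k\leq K}(1-\chi_{A_k,2^{-k}})$ take values in $[0,1]$ and converge to $1$ on $\Omega$. By \eqref{eq multiplier}, dominated convergence and \eqref{eq L1} with $t=s$,
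\[
1=\sum_{k\geq k_0}\int f\,\psi_{\chi_k}\leq C\sum_{k\geq k_0}\min\Big\{n_k2^{-ks},\ \big(n_k2^{-k(2s-1)}\big)^{1/2}\Big\}\leq C\sum_{k\geq k_0}2^{-k(\alpha-\alpha')/2}.
\]
The constant does not depend on $k_0$, so we obtain a contradiction as $k_0\to\infty$.
\end{proof}

\subsection{The distance from finite networks}

\begin{theorem}\label{theorem lower}
Let $f\not\equiv0$ be continuous and satisfy \eqref{eq decay} with $s\neq d/2$. There is $c>0$ such that
\[
\sup_{x\in\R^d}\Big|f(x)-\sum_{i=1}^mG_i(\omega_i\cdot x)\Big|\geq c\,m^{-\kappa(s)}
\]
for all $m\geq2$, all $\omega_i\in S^{d-1}$ and all continuous $G_i:\R\to\R$. In particular $e_m(f)\geq c\,m^{-\kappa(s)}$. For $s=d/2$, the bound holds with an additional factor $(\log m)^{-1/(2d-2)}$.
\end{theorem}

\begin{proof}
Denote the sum by $g$. We may assume that $\eps=\|f-g\|_{L^\infty}$ is finite, so $g$ is bounded. If $\xi$ lies on none of the lines $\R\omega_i$, there are $v_i\perp\omega_i$ with $v_i\cdot\xi\neq0$. Since $\partial_{v_1}\cdots\partial_{v_m}g=0$ in the sense of distributions, $\hat g$ vanishes near $\xi$. Thus $\hat g$ is supported on these lines.

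Let $\chi=\chi_{A,\rho}$ for $A=\{\omega_1,\dots,\omega_m\}$. Then $(1-\chi)\hat\psi$ vanishes near the lines, so $\int g\,(\psi-\psi_\chi)=0$. Setting $\Lambda=\min\{m,\sqrt{m/\rho}\}\geq1$ and using \eqref{eq L1} with $t=0$, we find that
\[
1=\int f\psi_\chi+\int(f-g)(\psi-\psi_\chi)\leq\Big|\int f\psi_\chi\Big|+C\Lambda\,\eps.
\]
By \eqref{eq L1} if $s<d/2$, and by \eqref{eq L2} and the Cauchy-Schwarz inequality otherwise,
\[
\Big|\int f\psi_\chi\Big|\leq C\begin{cases}\min\big\{m\rho^s,\ (m\rho^{2s-1})^{1/2}\big\}&s<d/2\\ \big(m\rho^{d-1}|\log\rho|\big)^{1/2}&s=d/2\\ (m\rho^{d-1})^{1/2}&s>d/2.\end{cases}
\]
Choose $\rho=c_0\,m^{-1/\alpha(s)}$, or $\rho=c_0\,(m\log m)^{-1/(d-1)}$ if $s=d/2$. For small $c_0$, the right hand side is at most $1/2$. Hence $\eps\geq c/\Lambda$, which is the claim.
\end{proof}

\section{Decaying functions with few directions}\label{section examples}

\subsection{A branching parameter distribution}
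In \cite[Section 5.2]{EW}, following a suggestion of Siegel, decay is obtained by averaging a profile with vanishing moments against a Gaussian. This only requires the one-dimensional projections of the measure to be smooth. We construct a measure of small dimension whose projections are just smooth enough. For a measure $\nu$ on $\R^d$, write
\[
F_\nu(\theta,t)=\nu\big(\{u:u\cdot\theta\leq t\}\big),\qquad\theta\in S^{d-1},\ t\in\R.
\]
Fix $0<s\leq d/2$, $\alpha=\alpha(s)$ and an integer $M>s+1$. Let $n_k$ be the smallest power of two with $n_k\geq2^{k\alpha}(k+1)^7$, and set $\eps_k=2^{-ks}(k+1)^{-3}$.

\begin{lemma}\label{lemma branching}
There are probability measures $\nu_k,\tilde\nu_k$ $(k\geq0)$ and $\nu$ on the closed unit ball such that
\begin{enumerate}
\item $\nu_k\to\nu$ weakly and $\dim_H\spt\nu\leq\alpha$,
\item $F_{\nu_0}$ is smooth and independent of $\theta$, and $|\partial_t^l(F_{\nu_{k+1}}-F_{\nu_k})|\leq C\,2^{kl}\eps_k$ for $0\leq l\leq M$,
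\item $\tilde\nu_k$ is supported on at most $n_k$ points and $|F_{\tilde\nu_k}-F_{\nu_k}|\leq C\eps_k$.
\end{enumerate}
The estimates are uniform in $k$, $\theta$ and $t$.
\end{lemma}

\begin{proof}
{\bf Construction.} Let $Z,Z_0,Z_1,\dots$ be independent random vectors with a common smooth radial density supported in $B_{1/2}(0)$, and put $Y=\sum_{j\geq0}2^{-j}Z_j$. Then $|Y|\leq1$, the vector $Z+Y/2$ has the same law as $Y$, and the distribution function $P$ of $Y\cdot\theta$ is smooth and independent of $\theta$.

Generation $k$ consists of $n_k$ points $u_{k,i}$, beginning with $u_{0,1}=0$. Each point $u_{k,i}$ has $n_{k+1}/n_k$ children $u_{k,i}+2^{-k}Z$, formed with independent copies of $Z$. Let $\nu_k$ be the average over $i$ of the laws of $u_{k,i}+2^{-k}Y$, so that
\[
F_{\nu_k}(\theta,t)=\frac1{n_k}\sum_{i=1}^{n_k}P\big(2^k(t-u_{k,i}\cdot\theta)\big).
\]
The closed ball of radius $2^{-k-1}$ around a child lies in the closed ball of radius $2^{-k}$ around its parent, and the children share the mass of the parent. Hence, for every realization, $\nu_k$ converges weakly to a measure $\nu$ whose support is covered by $n_k$ balls of radius $2^{-k}$ for each $k$. This proves (1). We select the realization one generation at a time.

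{\bf One generation.} Assume that generation $k$ is fixed and set
\[
D_k=\sup_{\theta,t}\partial_tF_{\nu_k}\in\Big[\frac12,\,C2^k\Big],\qquad\delta_k=\Big(\frac{(k+1)\,D_k\,2^{-k}}{n_k}\Big)^{1/2}.
\]
The expectation of $\nu_{k+1}$ is $\nu_k$. For fixed $(\theta,t)$, the quantity $X_l=2^{-kl}\partial_t^l(F_{\nu_{k+1}}-F_{\nu_k})(\theta,t)$ is thus a sum of independent centred variables bounded by $C/n_{k+1}$, one for each child. The variable is zero unless the parent satisfies $|t-u_{k,i}\cdot\theta|<2^{-k}$. The proportion of such parents is at most
\[
\nu_k\big(\{u:|t-u\cdot\theta|\leq2^{1-k}\}\big)\leq4D_k2^{-k}.
\]
By Hoeffding's inequality, the event $|X_l|>\lambda\delta_k$ has probability at most $2e^{-c\lambda^2(k+1)}$.

As a function of $(\theta,t)$, $X_l$ is $C2^k$-Lipschitz and vanishes for $|t|\geq1$. It therefore suffices to control it on a $2^{-k}\delta_k$-net of $S^{d-1}\times[-1,1]$, which can be chosen with at most $e^{C(k+1)}$ points. For a large $\lambda$ independent of $k$, a union bound provides a realization such that
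\begin{equation}\label{eq increment}
|\partial_t^l(F_{\nu_{k+1}}-F_{\nu_k})|\leq C\,2^{kl}\delta_k\qquad\text{for all }\theta,t\text{ and }0\leq l\leq M.
\end{equation}

{\bf Growth of the densities.} Let $\beta=\min\{s,1\}$, so that $\beta\leq\alpha$ and $\alpha+\beta=2s$. The case $l=1$ of \eqref{eq increment} gives $D_{k+1}\leq D_k+C2^k\delta_k$ and hence
\[
\sqrt{D_{k+1}}\leq\sqrt{D_k}+C\,2^{k(1-\alpha)/2}(k+1)^{-3}.
\]
Summing, we obtain $D_k\leq C2^{k(1-\beta)}$. Thus $\delta_k\leq C\eps_k$, which proves (2).

{\bf Discretization.} Let $\tilde\nu_k$ be the empirical measure of the points $u_{k,i}+2^{-k}Y_i$, where the $Y_i$ are independent copies of $Y$. For fixed $(\theta,t)$, the difference $F_{\tilde\nu_k}-F_{\nu_k}$ satisfies the same tail bound as $X_0$, for the same reason. Put $\eta=\min\{1,\delta_k/D_k\}\geq e^{-C(k+1)}$. By a union bound, some realization satisfies $|F_{\tilde\nu_k}-F_{\nu_k}|\leq C\delta_k$ for all $\theta$ in an $\eta$-net of the sphere and all $t\in\eta\mathbb Z$. (Only $|t|\leq1$ needs to be checked.) Within the unit ball, every half-space lies between two parallel half-spaces of this family at distance at most $4\eta$. Their $\nu_k$-measures differ by at most $4\eta D_k\leq4\delta_k$, and (3) follows.
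\end{proof}

\begin{lemma}\label{lemma signed example}
There is $f_*\in\B$ such that $f_*(0)=1$, $\dim(f_*)\leq\alpha(s)$ and
\[
|f_*(x)|\leq\frac{C}{(1+|x|)^s\log^3(2+|x|)},\qquad e_m(f_*)\leq C\,m^{-\kappa(s)}(\log m)^4.
\]
\end{lemma}

\begin{proof}
Take a continuous piecewise linear $h$, supported in $[-1,1]$, with $h(0)=1$ and $\int h(t)\,t^l\,\d t=0$ for $0\leq l\leq M-2$. To find one, subtract from the hat function a piecewise linear function supported in $[1/2,1]$ with the same moments. This is possible because the moments are linearly independent functionals on such functions.

Set $f_*(x)=\int h(u\cdot x)\,\nu(\d u)$ and define $f_k,\tilde f_k$ in the same way from $\nu_k,\tilde\nu_k$. Since $h$ is a finite combination of translates of $\sigma$, we have $f_*\in\B$, and $\tilde f_k$ is a network with at most $Cn_k$ neurons. The map $u\mapsto u/|u|$ is locally Lipschitz away from the origin, so $\dim(f_*)\leq\alpha$.

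For $x=R\theta$ with $R>0$, integration by parts gives $f_k(x)=-\int h'(t)\,F_{\nu_k}(\theta,t/R)\,\d t$, and likewise for $\tilde f_k$. The function $h'$ annihilates polynomials of degree less than $M$. Taylor's theorem and Lemma \ref{lemma branching} imply that
\[
|f_0(x)|\leq C\min\{1,R^{-M}\},\qquad|f_{k+1}-f_k|(x)\leq C\eps_k\min\big\{1,(2^k/R)^M\big\},\qquad|\tilde f_k-f_k|\leq C\eps_k.
\]
As $f_k\to f_*$ pointwise and $M>s$, summation over $k$ proves the decay estimate. We also obtain $\|f_*-\tilde f_k\|_{L^\infty}\leq C\eps_k\leq C\,n_k^{-s/\alpha}(k+1)^4$. This proves the bound on $e_m$, since $s/\alpha=\kappa(s)$ and $n_{k+1}\leq Cn_k$.
\end{proof}

\subsection{Positive examples}

\begin{theorem}\label{theorem example}
For every $s>0$ there is $f\in\B$ such that
\[
c\,(1+|x|)^{-s}\leq f(x)\leq C\,(1+|x|)^{-s},\qquad\dim(f)=\alpha(s),\qquad e_m(f)\leq C\,m^{-\kappa(s)}(\log m)^6.
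\]
\end{theorem}

\begin{proof}
By Theorem \ref{theorem dimension}, only the upper bound on $\dim(f)$ has to be checked. Fix $0\leq\zeta\in C_c^\infty(\R^d)$ with $\zeta=1$ on the unit ball, and set
\[
Sg(x)=\sum_{j\geq0}2^{-js}g(2^{-j}x),\qquad v(x)=(1+|x|)^{-s}\log^{-2}(2+|x|).
\]
Splitting the sums at $2^j=|x|$, we see that $S\zeta$ is comparable to $(1+|x|)^{-s}$ and that $Sv\leq C(1+|x|)^{-s}$. Since $\|g(2^{-j}\,\cdot)\|_\B\leq\|g\|_\B$, the operator $S$ maps $\B$ to itself, and it introduces no new directions. If $s>d/2$, then $f=S\zeta$ has the required properties by Remark \ref{remark bump} and Theorem \ref{theorem direct} below. Assume from now on that $s\leq d/2$.

{\bf Step 1.} Let $X$ be the Banach space of continuous complex-valued $g$ with $g/v\to0$ at infinity, normed by $\sup|g|/v$. It contains the function $f_*$ of Lemma \ref{lemma signed example}. We claim that the closed span $W$ of the functions $f_*(tQx+y)$, with $t>0$, $Q\in SO(d)$ and $y\in\R^d$, is all of $X$.

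These changes of variables act strongly continuously on $X$, and the norm of a translation grows polynomially in $|y|$. Hence $W$ is stable under convolution with Schwartz functions and contains
\[
\bar f(x)=\int_0^\infty\int_{SO(d)}f_*(tQx)\,\eta(t)\,\d Q\,\d t,
\]
where $\eta\in C_c^\infty(0,\infty)$ has integral one. The Fourier transform of $\bar f$ is a radial distribution which has been mollified in the variable $\log|\xi|$, so it is smooth away from the origin. As $\bar f(0)=1$ and $\bar f$ decays, $\bar f$ is not a polynomial. Its Fourier transform therefore has no zeros in some open annulus.

By convolution, dilation and a partition of unity, $W$ contains every $g$ with $\hat g\in C_c^\infty(\R^d\setminus\{0\})$. A functional which annihilates $W$ is thus a measure $\lambda$ with $\int v\,\d|\lambda|<\infty$ and $\spt\hat\lambda\subseteq\{0\}$. Such a measure has a polynomial density, which must vanish because $s<d$. The claim follows from the Hahn-Banach theorem.

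{\bf Step 2.} Given $\eps>0$, we take real parts to find a finite real combination $g$ of the functions $f_*(tQx+y)$ such that $|g-\zeta|\leq\eps v$. Put $f=Sg$. Then $|f-S\zeta|\leq C\eps(1+|x|)^{-s}$, which gives the two-sided bound if $\eps$ is small. Furthermore $\dim(f)\leq\dim(g)\leq\alpha(s)$.

The error $e_n$ is invariant under invertible affine changes of variables. With $\kappa=\kappa(s)\leq1$ and $\F_0=\{0\}$, we therefore have $e_n(g)\leq C(1+n)^{-\kappa}\log^4(2+n)$ for all $n\geq0$. We spend $\lfloor(1-2^{-s/2})\,2^{-js/2}m\rfloor$ neurons on the $j$-th term of $Sg$ and conclude that
\[
e_m(f)\leq C\,m^{-\kappa}(\log m)^4\sum_{j\geq0}2^{-js}\,2^{js\kappa/2}\leq C\,m^{-\kappa}(\log m)^4.\qedhere
\]
\end{proof}

\section{Direct approximation on the whole space}\label{section direct}

By Lemma \ref{lemma ramp}, we need to discretize $\int\phi(u\cdot x)\,\nu(\d u)$ for an arbitrary measure $\nu$. The sign of $u\cdot x$ depends only on the direction of $x$, which has $d-1$ degrees of freedom. We partition the directions into nested cones and treat each neuron on the largest cone where its sign is constant.

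\subsection{Auxiliary results}
We use three known facts.

\begin{enumerate}
\item[(A)] {\em Partial colouring} \cite{LM}. Let $v_j\in\R^n$ and $\lambda_j\geq0$ satisfy $\sum_je^{-\lambda_j^2/16}\leq n/16$. Then there is $z\in[-1,1]^n$ such that $|z\cdot v_j|\leq\lambda_j|v_j|$ for all $j$ and $|z_i|=1$ for at least $n/2$ indices. The source treats finitely many $v_j$ and obtains $|z_i|\geq1-\delta$ for any small $\delta>0$. The stated form, with countably many $v_j$, follows by compactness.

\item[(B)] {\em Hierarchical cuttings} \cite{Cha}. For $D\geq1$ there are $r>1$ and $C$ with the following property. Given $n$ hyperplanes in general position in $\R^D$ and $K\in\N$ with $r^K\leq n$, there are coverings $\Xi_0=\{\R^D\},\Xi_1,\dots,\Xi_K$ of $\R^D$ by closed, possibly unbounded $D$-dimensional simplices such that $\#\Xi_k\leq Cr^{kD}$. For $k\geq1$, every $\Delta\in\Xi_k$ is contained in a parent $\Delta'\in\Xi_{k-1}$, and at most $nr^{-k}$ of the hyperplanes meet the interior of $\Delta$.

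\item[(C)] {\em Entropy} \cite[Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.4.3]{VW}. As $\phi$ is bounded and monotone, the functions $u\mapsto\phi(u\cdot x)$, $x\in\R^d$, form a bounded VC-subgraph class. They satisfy the uniform law of large numbers. For any $u_1,\dots,u_N$ and $0<\eta\leq1$, the vectors $(\phi(u_i\cdot x))_{i=1}^N$ have an $\eta\sqrt N$-net with at most $(C/\eta)^C$ elements.
\end{enumerate}

\subsection{Neurons of constant sign}
The next estimate does not depend on the sizes of the weights. The factorization through dyadic boxes in its proof is familiar from the discrepancy theory of axis-parallel boxes, see \cite{MNT}.

\begin{lemma}\label{lemma width}
Let $p_1,\dots,p_N\in[0,\infty)^d$ and let $q\geq1$ be an integer. There is a subspace $V\subseteq\R^N$ of dimension at most $q$ such that
\[
\dist\Big(\big(\phi(p_i\cdot y)\big)_{i=1}^N,\ V\Big)\leq C\sqrt N\,q^{-1/d}\log^{d+1}(2q)\qquad\forall\ y\in[0,\infty)^d.
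\]
\end{lemma}

\begin{proof}
Choose $J\geq1$ with $2^{J-1}\leq q^{1/d}<2^J$ and put $M=4^J$. We have $\phi(p_i\cdot y)=G(t_i)$, where $t_{il}=\min\{1,p_{il}y_l\}$ and $G(t)=\min\{1,t_1+\dots+t_d\}$.

{\bf Rounding.} For each coordinate $l$, sort the indices $i$ by $p_{il}$ and cut the list into at most $M$ consecutive blocks of length at most $\lceil N/M\rceil$. Let $j(i)\in\{1,\dots,M\}^d$ be the vector of block numbers of $i$, which does not depend on $y$. Let $\tilde t_{il}$ be the value of $t_{\cdot\, l}$ at the first index in the block of $i$. The numbers $t_{il}\in[0,1]$ increase along the list, so their oscillations over the blocks add up to at most one. Thus
\[
\sum_i|t_{il}-\tilde t_{il}|^2\leq\lceil N/M\rceil-1\leq N/M,
\]
and the vectors $(G(t_i))_i$ and $(G(\tilde t_i))_i$ have distance at most $d\sqrt N\,2^{-J}$.

{\bf Factorization.} Let $W$ be the matrix with entries $W_{iQ}=1_Q(j(i))$, where $Q$ ranges over the products of dyadic intervals in $\{1,\dots,M\}^d$. It does not depend on $y$, and its Frobenius norm satisfies $\|W\|_F^2=N(2J+1)^d$.

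Since $G$ is Lipschitz, we can write $G=\sum_{k=0}^JG_k+O(2^{-J})$ on $[0,1]^d$, where $|G_k|\leq C2^{-k}$ and $G_k$ is constant on each of the $2^{kd}$ dyadic cubes of side $2^{-k}$. The coordinate $\tilde t_{il}$ is a monotone function of $j_l(i)$. Hence $\tilde t_i$ lies in a given cube if and only if $j(i)$ lies in a corresponding product of intervals, and these products can be taken disjoint for disjoint cubes. Each of them is a disjoint union of at most $(CJ)^d$ boxes $Q$. It follows that $(G_k(\tilde t_i))_i=Wc_k$ with $|c_k|\leq C\,2^{k(d/2-1)}J^{d/2}$.

Let $V$ be spanned by the first $q$ left singular vectors of $W$ (all of them, if there are fewer). The remaining singular values are at most $\|W\|_F/\sqrt q$, so
\[
\dist\Big(W\sum_{k=0}^Jc_k,\ V\Big)\leq C\sqrt{N/q}\;2^{J(d/2-1)}J^{d+1}\leq C\sqrt N\,2^{-J}J^{d+1}.
\]
The rounding error and the remainder in the expansion of $G$ contribute at most $C\sqrt N\,2^{-J}$.
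\end{proof}

\subsection{Removing neurons}
Set $\Gamma(n)=n^{\frac12-\frac1{2d-2}}$ if $d\geq3$ and $\Gamma(n)=(\log n)^6$ if $d=2$.

\begin{lemma}\label{lemma colouring}
There is $n_0=n_0(d)$ with the following property. For $n\geq n_0$, $u_1,\dots,u_n\in\R^d$ and $a_1,\dots,a_n\in[0,1]$, there is $z\in[-1,1]^n$ with $|z_i|=1$ for at least $n/2$ indices such that
\[
\sum_{i=1}^nz_ia_i(1+|u_i|)=0,\qquad\sup_{x\in\R^d}\Big|\sum_{i=1}^nz_ia_i\,\phi(u_i\cdot x)\Big|\leq C\,\Gamma(n).
\]
\end{lemma}

\begin{proof}
By compactness of $[-1,1]^n$, the conclusion is preserved under limits of $(u_1,\dots,u_n)$. We may therefore assume that the $u_i$ are generic. Put $D=d-1$. For a set $S$ of indices, let $v_S(x)\in\R^n$ have entries $a_i\phi(u_i\cdot x)$ for $i\in S$ and zero otherwise.

{\bf Decomposition.} For each facet $T$ of $[-1,1]^d$, apply (B) to the hyperplanes $\{u_i\cdot x=0\}$ in the affine hull of $T$. The number $K$ is chosen below, and we write $\gamma^2=nr^{-K}$. Let $I(\Delta)$ be the set of indices whose hyperplane meets the interior of $\Delta$. If $\Delta$ has parent $\Delta'$, put
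\[
S(\Delta)=\big\{i\in I(\Delta')\setminus I(\Delta)\;:\;u_i\cdot x\geq0\text{ on }\Delta\big\}.
\]
For the other indices in $I(\Delta')\setminus I(\Delta)$, the function $\phi(u_i\cdot x)$ vanishes on the cone over $\Delta$. Every $x$ lies in the cone over $T\cap\Delta_K$ for some $T$ and some $\Delta_K\in\Xi_K$. Denoting the ancestors of $\Delta_K$ by $\Delta_k$, we have
\begin{equation}\label{eq decomposition}
v_{\{1,\dots,n\}}(x)=v_{I(\Delta_K)}(x)+\sum_{k=1}^Kv_{S(\Delta_k)}(x).
\end{equation}

{\bf Linear approximation.} Let $0\leq j<K$ and $\Delta\in\Xi_{K-j}$, so that $\#S(\Delta)\leq\gamma^2r^{j+1}$. The polytope $T\cap\Delta$ has at most $C$ vertices. By Carath\'eodory's theorem, the cone over it is a union of at most $C$ cones $\Sigma$, each spanned by $d$ vertices $x_1,\dots,x_d$ (not necessarily distinct). We call $\A=\{v_{S(\Delta)}(x):x\in\Sigma\}$ a {\em family of height $j$}.

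For $x=\sum_ly_lx_l\in\Sigma$ and $i\in S(\Delta)$, we have $u_i\cdot x=p_i\cdot y$ with $p_{il}=u_i\cdot x_l\geq0$. We apply Lemma \ref{lemma width} with $q_j=\lceil r^{jD}(j+1)^{-2}\rceil$ and note that multiplying the coordinates by $a_i$ does not increase distances. This yields a subspace $V_\A$ of dimension at most $q_j$ such that
\begin{equation}\label{eq radius}
\dist(v,V_\A)\leq\delta_j:=C_0\,\gamma\,r^{-j\frac{d-2}{2d}}\,(j+1)^{d+2}\qquad\forall\ v\in\A,
\end{equation}
where $C_0\geq1$ and we used that $\frac12-\frac Dd=-\frac{d-2}{2d}$. For $\Delta\in\Xi_K$, we also count $\{v_{I(\Delta)}(x):x\in\R^d\}$ as a family of height $0$. It satisfies \eqref{eq radius} with $V_\A=\{0\}$, because $\#I(\Delta)\leq\gamma^2$. Altogether there are at most $Cr^{(K-j)D}$ families of height $j$.

{\bf Constraints.} Let $\A$ have height $j$ and let $\Pi$ be the orthogonal projection onto $V_\A^\perp$. Its vectors are supported on a common set of at most $\gamma^2r^{j+1}$ indices. By (C), the set $\Pi\A$ has a $2^{-l}\delta_j$-net $\mathcal N_l$ with at most $e^{C(1+j+l)}$ elements for every $l\geq1$. By \eqref{eq radius}, we may take $\mathcal N_0=\{0\}$. For each family, we impose the following constraints in (A):
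\begin{itemize}
\item the vectors of a basis of $V_\A$, with threshold $\lambda=0$;
\item for $l\geq1$, all vectors in $\mathcal N_l-\mathcal N_{l-1}$ of length at most $3\cdot2^{-l}\delta_j$, with threshold $\lambda=C_1\sqrt{1+j+l}$.
\end{itemize}
If $C_1$ is large, the second group contributes at most $1$ per family to $\sum e^{-\lambda^2/16}$. Finally we add the vector $(a_i(1+|u_i|))_i$ with threshold $0$. The total is at most
\[
1+\sum_{j=0}^{K-1}Cr^{(K-j)D}(q_j+1)\leq C_2\,r^{KD}
\]
with $C_2\geq1$ independent of $K$ and $n$. Choose $K$ maximal such that $C_2r^{KD}\leq n/16$. For $n\geq n_0$ we have $K\geq1$, $r^K\leq n$ and $\gamma\leq Cn^{\frac12-\frac1{2D}}$, and (A) provides a vector $z$.

{\bf Conclusion.} If $v$ belongs to a family of height $j$, then $z\cdot v=z\cdot\Pi v$. Writing $\Pi v$ as the telescoping sum of its nearest points in the nets, we obtain
\[
|z\cdot v|\leq\sum_{l\geq1}3\cdot2^{-l}\delta_j\,C_1\sqrt{1+j+l}\leq C\delta_j\sqrt{j+1}.
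\]
The right hand side of \eqref{eq decomposition} contains two terms of height $0$ and one of every other height. Hence
\[
|z\cdot v_{\{1,\dots,n\}}(x)|\leq C\gamma\sum_{j=0}^{K-1}r^{-j\frac{d-2}{2d}}(j+1)^{d+3}.
\]
The sum is bounded if $d\geq3$. If $d=2$, it is at most $K^6\leq C(\log n)^6$, while $\gamma\leq C$.
\end{proof}

\begin{theorem}[Global Direct Approximation]\label{theorem direct}
For every $f\in\B$ and $m\geq2$ there is $g\in\F_m$ such that $\|g\|_\B\leq C\|f\|_\B$ and
\[
\|f-f_\infty-g\|_{L^\infty(\R^d)}\leq C\,\|f\|_\B\begin{cases}m^{-\frac d{2d-2}}&d\geq3\\ m^{-1}(\log m)^6&d=2.\end{cases}
\]
\end{theorem}

\begin{proof}
The claimed rate is $\Gamma(m)/m$. For bounded $m$ we can take $g=0$ by Lemma \ref{lemma ramp}, and changing $m$ by a constant factor only affects $C$. The constant $f(0)$ costs one neuron, and $\phi(u\cdot x)$ costs two neurons and has norm at most $1+2|u|$. Splitting the measure of Lemma \ref{lemma ramp} into its positive and negative parts, we are left with the following task. Given $\nu\geq0$ with $\int(1+|u|)\,\d\nu\leq1$ and $m\geq 2n_0$, find $\nu'\geq0$ supported on at most $m$ points such that $\int(1+|u|)\,\d\nu'\leq2$ and
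\[
\sup_x\Big|\int\phi(u\cdot x)\,(\nu-\nu')(\d u)\Big|\leq C\,\Gamma(m)/m.
\]

By (C) and the law of large numbers, we can first replace $\nu$, with arbitrarily small error, by a measure $\sum_{i=1}^Nc_i\delta_{u_i}$ with $c_i>0$ and $\sum_ic_i(1+|u_i|)\leq2$. Suppose that $N>m$. The $n=\lfloor N/2\rfloor$ lightest atoms have masses at most $4/N$. Apply Lemma \ref{lemma colouring} to them with $a_i=Nc_i/4$. Replacing $z$ by $-z$ if necessary, we have $z_i=-1$ for at least $n/4\geq N/12$ indices.

Now change the masses of these $n$ atoms to $(1+z_i)c_i$. The new measure is non-negative, has the same integral of $1+|u|$, and has at most $11N/12$ atoms. The uniform error of this step is at most $C\,\Gamma(N)/N$. We repeat until at most $m$ atoms remain. Read backwards, the values of $N$ in these steps begin above $m$ and grow by a factor of at least $12/11$. The errors therefore sum to at most $C\,\Gamma(m)/m$.
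\end{proof}

\begin{corollary}\label{corollary class}
If $d\geq3$, then
\[
c\,m^{-\frac d{2d-2}}\leq\sup\big\{e_m(f)\;:\;f\text{ bounded},\ \|f\|_\B\leq1\big\}\leq C\,m^{-\frac d{2d-2}}.
\]
In any dimension $d\geq2$, a Barron function $f$ is a uniform limit of finite networks on $\R^d$ if and only if $f_\infty$ is a finite network.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{theorem lower} for a function from Remark \ref{remark bump}. If $g$ is a finite network and $f-g$ is bounded, then $f_\infty=g_\infty$ is a finite network. The other statements follow from Theorem \ref{theorem direct}.
\end{proof}

\subsection{The two-dimensional case}
The rate in Corollary \ref{corollary class} does not extend to $d=2$.

\begin{theorem}\label{theorem plane}
If $d=2$, then $\sup\{e_m(f):f\text{ bounded},\ \|f\|_\B\leq1\}\geq c\,m^{-1}\log m$.
\end{theorem}

\begin{proof}
{\bf A function with many scales.} For $T\in\N$, set
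\[
f_T(x)=\int_0^1\!\!\int_0^1\phi\big(e^{-Tt}(x_2-\tau x_1)\big)\,\d t\,\d\tau.
\]
Then $0\leq f_T\leq1$ and $\|f_T\|_\B\leq4$. We use the coordinates $x=e^{Ty}(1,z)$ with $(y,z)\in(0,1)^2$, in which $f_T\to yz$ pointwise as $T\to\infty$. Fix $m$ and assume that for every $T$ there is $g_T\in\F_m$ with $\|f_T-g_T\|_{L^\infty}\leq\eps$. It suffices to show that $\eps\geq c\,m^{-1}\log m$.

{\bf Limits of neurons.} The operator $L_T=1-T^{-1}\partial_y$ maps $\sigma(w\cdot x+b)$ to $b\,1_{\{w\cdot x+b>0\}}$. This is constant if $w=0$ or $b=0$. Otherwise we write $-w/b=e^{-Tt}\omega$ with $|\omega|=1$, and it is almost everywhere a linear combination of $1$ and the indicator function of
\[
\big\{(y,z):e^{T(y-t)}(\omega_1+\omega_2z)>1\big\}.
\]
Pass to a subsequence along which each of the $m$ neurons of $g_T$ stays in one of the two cases and, in the second case, its parameters converge to $t_i\in[-\infty,\infty]$ and $\omega^i\in S^1$. The lines $\{y=t_i\}$ and $\{\omega_1^i+\omega_2^iz=0\}$ cut the square into finitely many open cells. On any compact subset of a cell, the $i$-th indicator function is {\em equal} to
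\[
H_i(y,z)=1_{\{y>t_i\}}\,1_{\{\omega^i_1+\omega^i_2z>0\}}
\]
for all large $T$. Each factor of $H_i$ has at most one jump. If both have a jump in $(0,1)$, we call the point with these two coordinates the corner of $H_i$.

{\bf A Riesz product.} For a dyadic rectangle $R=I\times J$, let $h_R(y,z)=h_I(y)h_J(z)$, where $h_I$ equals $-1$ on the left half of $I$, $1$ on the right half, and $0$ elsewhere. Then $\int h_R=0$ and $\int yz\,h_R=|R|^2/16$. Call $R$ empty if its interior contains no corner. In that case $\int h_RH_i=0$ for all $i$.

Choose $n$ with $2m\leq2^n<4m$. For $0\leq k\leq n$, let $r_k$ be the sum of $h_R$ over the empty dyadic rectangles of size $2^{-k}\times2^{k-n}$. There are at least $2^{n-1}$ of them, so $\int yz\,r_k\geq2^{-n}/32$. Put
\[
\Phi=\prod_{k=0}^n\Big(1+\frac{r_k}4\Big)-1.
\]
A product of distinct $r$'s with smallest index $k$ and largest index $k+l$ is a sum of functions $\pm h_R$ over disjoint empty rectangles of area $2^{-n-l}$. Its integral against $yz$ is at most $2^{-n-l}/16$ in modulus. Consequently $\int\Phi=\int\Phi H_i=0$ and
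\[
\int yz\,\Phi\geq(n+1)\,2^{-n}\bigg[\frac1{128}-\frac1{256}\sum_{l\geq1}2^{-l}\Big(\frac54\Big)^{l-1}\bigg]=\frac{(n+1)\,2^{-n}}{384}.
\]
Since $\Phi+1\geq0$ has integral one, we also have $\|\Phi\|_{L^1}\leq2$.

{\bf Conclusion.} Approximate $\Phi$ in $L^1$ by a smooth function $\tilde\Phi$ which has compact support in the union of the cells and the same integral as $\Phi$ over each cell. Then $\int\tilde\Phi=\int\tilde\Phi H_i=0$. For large $T$, regardless of the size of the coefficients of $g_T$, it follows that
\[
0=\int\tilde\Phi\,L_Tg_T=\int\big(\tilde\Phi+T^{-1}\partial_y\tilde\Phi\big)\,g_T.
\]
Replacing $g_T$ by $f_T$ and letting $T\to\infty$, we find that $|\int yz\,\tilde\Phi|\leq\eps\,\|\tilde\Phi\|_{L^1}$. As $\tilde\Phi\to\Phi$, this gives $\eps\geq(n+1)2^{-n}/768\geq c\,m^{-1}\log m$.
\end{proof}

\end{document}
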